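# Viscosity approximation methods for fixed-point problems under an upper curvature bound: the sharp contraction constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the viscosity approximation theorem for strongly quasi-nonexpansive operators from Hilbert spaces to complete geodesic CAT($\kappa$) spaces with $\kappa>0$. We assume that every approximate fixed-point sequence has a subsequence which $\Delta$-converges to a fixed point, and that the contraction moves no point by more than $M<\pi/(2\sqrt\kappa)$. Under the usual conditions on the weights, the iteration converges strongly whenever the contraction constant satisfies $\rho<\cos(\sqrt\kappa M)$. This bound is exact: at equality the iteration can diverge, and above it the equation for the limit can have no solution. The Hilbert space theorem follows by taking $\kappa$ small. For Riemannian manifolds, the local validity of the result is equivalent to the bound $\kappa$ on the sectional curvature. We give an application, on a spherical cap, to split common fixed-point problems whose solution set is a cone.

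**Mathematics Subject Classification.** 47H09, 47H10, 47J25, 53C23.

**Keywords.** Viscosity approximation, Strongly quasi-nonexpansive operator, CAT($\kappa$) space, $\Delta$-convergence, Split common fixed-point problem.

## 1. Introduction

Let $U$ be an operator on a real Hilbert space $H$, and let $f:H\to H$ be a contraction with constant $\rho$. The viscosity method of Moudafi [15] seeks a fixed point of $U$ through the iteration

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ux_n. \tag{1.1}$$

For constant $f$, this is Halpern's method [10]. Throughout the paper, the weights satisfy

$$\alpha_n\in(0,1),\qquad \lim_{n\to\infty}\alpha_n=0,\qquad \sum_{n=0}^\infty\alpha_n=\infty. \tag{1.2}$$

Thong [20, Theorem 3.1] proved that if $U$ is $\alpha$-strongly quasi-nonexpansive and $I-U$ is demiclosed at zero, then (1.1) converges strongly to the point $q=P_{Fix(U)}f(q)$. From this he deduced a convergence theorem for the split common fixed-point problem (SCFP) [20, Theorem 3.4]. Closely related results are due to Maingé [14], Wongchan and Saejung [22], and Aoyama and Kohsaka [1]. Sulaver [19] recently treated vanishing step sizes. All these works are set in Hilbert spaces.

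In a geodesic space, (1.1) becomes

$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)Ux_n. \tag{1.3}$$

For nonexpansive operators in CAT(0) spaces, it was studied by Saejung [18] with constant $f$, and by Wangkeeree and Preechasilp [21] with general $f$. Khatibzadeh and Mohebbi [11] treated strongly quasi-nonexpansive sequences in these spaces with constant $f$.

Less is known when positive curvature is allowed. Kimura and Satô [12] proved convergence for strongly quasi-nonexpansive operators and constant $f$ in CAT(1) spaces in which all distances are below $\pi/2$, under supplementary conditions. Piątek [16,17] studied Halpern and viscosity iterations for nonexpansive operators in CAT($\kappa$) spaces. Her viscosity results require a contraction constant below $1/2$ and further geometric restrictions. These are the closest earlier results known to us.

In this paper, we determine which contraction constants are admissible. If $d(x,f(x))\le M<\pi/(2\sqrt\kappa)$ for all $x$, the condition is

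$$\rho<\cos(\sqrt\kappa M).$$

Theorem 3.1 proves convergence under this condition, for strongly quasi-nonexpansive operators with the demiclosedness property $(\Delta)$ defined below. The operator may be discontinuous, and the diameter of the space may exceed $\pi/(2\sqrt\kappa)$. Thong's theorem is recovered in Corollary 3.2. Theorem 3.3 and Example 5.1 show that the bound cannot be improved, and Theorem 3.4 shows that it characterizes the curvature bound among Riemannian manifolds.

The Hilbert space proof uses the weak continuity of $x\mapsto\langle f(q)-q,x-q\rangle$, which has no general counterpart for $\Delta$-convergence. We instead prove first that the orbit is relatively compact, and only then identify its limit. Both steps use blocks of iterations with prescribed total weight, a device familiar from stochastic approximation [4].

## 2. Preliminaries

We refer to [6] for CAT($\kappa$) spaces. A geodesic is a distance-preserving map from a compact interval, and $(X,d)$ is *geodesic* if any two points are joined by one. A subset is *convex* if it contains every geodesic joining two of its points. We write $tb\oplus(1-t)y$ for the point at distance $t\,d(y,b)$ from $y$ on a geodesic from $y$ to $b$. In a CAT(1) space this geodesic is unique when $d(y,b)<\pi$. When it is not unique, any choice is allowed.

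A bounded sequence $\{v_k\}$ *$\Delta$-converges* to $w$ [13] if

$$\limsup_{k\to\infty}\big(d(v_k,w)-d(v_k,v)\big)\le0\qquad\forall v\in X.$$

Equivalently, $w$ is an asymptotic center of every subsequence. In Hilbert spaces this is weak convergence. Strong convergence means convergence in the metric.

**Definition 2.1** Let $U:X\to X$ have a fixed point.

- $U$ is *strongly quasi-nonexpansive* (cf. [7]) if, for each $z\in Fix(U)$, we have $d(Ux,z)\le d(x,z)$ for all $x$, and every bounded sequence with $d(v_k,z)-d(Uv_k,z)\to0$ satisfies $d(v_k,Uv_k)\to0$.
- $U$ is *$\alpha$-strongly quasi-nonexpansive*, where $\alpha>0$, if
$$d(Ux,z)^2\le d(x,z)^2-\alpha\,d(x,Ux)^2\qquad\forall x\in X,\ z\in Fix(U).$$
This implies the preceding property.
- $U$ is *$\Delta$-demiclosed* if every $\Delta$-limit of a sequence with $d(v_k,Uv_k)\to0$ is a fixed point.
- $U$ has *property $(\Delta)$* if every bounded sequence with $d(v_k,Uv_k)\to0$ has a subsequence that $\Delta$-converges to a fixed point.

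Bounded sequences in complete CAT(0) spaces have $\Delta$-convergent subsequences [3]. So do sequences lying in a ball of radius less than $\pi/2$ in a complete CAT(1) space [8]. Hence $\Delta$-demiclosedness implies $(\Delta)$ in complete CAT(0) spaces, and in complete CAT(1) spaces covered by finitely many such balls.

In a CAT(1) space, we put
$$c(x,y):=\cos d(x,y),\qquad |xy|:=2\sin\frac{d(x,y)}2\le d(x,y).$$

**Lemma 2.2** *Let $X$ be a complete CAT(1) space.*

*(a) Let $\sigma:[0,\ell]\to X$ be a geodesic with $\ell>0$. If the triangle with vertices $v,\sigma(0),\sigma(\ell)$ has perimeter less than $2\pi$, then for $s\in[0,\ell]$,*
$$c(v,\sigma(s))\ge c(v,\sigma(0))\cos s+\frac{\sin s}{\sin\ell}\big[c(v,\sigma(\ell))-c(v,\sigma(0))\cos\ell\big].$$

*(b) If the mutual distances of $a,b,x,y$ are at most $\pi$, then*
$$c(a,x)+c(b,y)-c(a,y)-c(b,x)\le|ab|\,|xy|.$$

*(c) If $F$ is nonempty, closed and convex and $d(b,F)<\pi/2$, then $b$ has a unique nearest point $P_Fb$ in $F$.*

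*(d) If $\operatorname{diam}X<\pi/2$, then for $t\in[0,1]$,*
$$d\big(tb\oplus(1-t)y,\ tb'\oplus(1-t)y\big)\le2t\,d(b,b').$$

These facts are known. Part (a) is the comparison inequality, with equality on the sphere. For (b), the Euclidean cone over $X$ is CAT(0) by Berestovskii's theorem [6, II.3.14], and the distances between the four points in the cone are given by $|\cdot\cdot|$. Since $|xy|^2=2-2c(x,y)$, (b) is the CAT(0) quadruple inequality (see [5])
$$|ay|^2+|bx|^2\le|ax|^2+|by|^2+2|ab|\,|xy|.$$
Part (c) is in [8]. Part (d) (cf. [16]) reduces by comparison to a hemisphere centered at $y$. There the derivative of the radial map at distance $r$ from $y$ has norm $\max\{t,\sin(tr)/\sin r\}\le\pi t/2$.

Lipschitz estimates for projections are also known (see [2]). We prove the form that we need.

**Lemma 2.3** *Let $F$ be a nonempty closed convex subset of a complete CAT(1) space $X$.*

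*(a) If $z\in F$ and $d(b,z)<\pi/2$, then $c(b,z)\le c(b,P_Fb)\,c(P_Fb,z)$.*

*(b) Let $Y$ be a geodesic space, and let $g:Y\to X$ be $\rho$-Lipschitz with $d(g(y),F)\le M<\pi/2$ for all $y$. Then $P_F\circ g$ is $(\rho/\cos M)$-Lipschitz.*

*Proof* (a) We may assume $z\ne P_Fb$. Apply Lemma 2.2(a) with $v=b$ to the geodesic $\sigma$ from $P_Fb$ to $z$. For small $s$ we have $c(b,\sigma(s))\le c(b,\sigma(0))$. Dividing by $s$ and letting $s\downarrow0$ shows that the bracket is nonpositive.

(b) Suppose $d(b_i,F)\le M$ for $i=1,2$ and $d(b_1,b_2)<\pi/2-M$. Put $p_i=P_Fb_i$. By (a) and Lemma 2.2(b),
$$\begin{aligned}
|p_1p_2|^2\cos M&\le\big(c(b_1,p_1)+c(b_2,p_2)\big)\big(1-c(p_1,p_2)\big)\\
&\le c(b_1,p_1)+c(b_2,p_2)-c(b_1,p_2)-c(b_2,p_1)\le d(b_1,b_2)\,|p_1p_2|.
\end{aligned}$$
Now divide a geodesic from $y$ to $y'$ into $k$ equal parts. For large $k$, we get
$$d(P_Fg(y),P_Fg(y'))\le2k\arcsin\frac{\rho\,d(y,y')}{2k\cos M}.$$
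Let $k\to\infty$. □

**Lemma 2.4** *In a complete CAT(1) space, suppose that $d(y,b)\le\pi/2$, $d(y,y')<\pi/2$ and $c(b,y')-c(b,y)\ge\beta>0$. Then*
$$d\big(tb\oplus(1-t)y,\ y'\big)\le d(y,y')-\frac{\beta t}2\qquad\forall t\in[0,\beta/4].$$

*Proof* The hypotheses force $\ell:=d(y,b)>0$ and $\beta\le1$. Apply Lemma 2.2(a) to the geodesic from $y$ to $b$, with $v=y'$ and $s=t\ell$. Since $\cos\ell\ge0$, the bracket is at least $\beta$. Moreover, $\sin(t\ell)\ge t\sin\ell$ and $1-\cos(t\ell)\le2t^2$. Hence
$$c\big(y',tb\oplus(1-t)y\big)\ge c(y',y)-2t^2+\beta t\ge c(y',y)+\frac{\beta t}2.$$
The conclusion follows because the cosine is decreasing and 1-Lipschitz on $[0,\pi]$. □

The next lemma replaces the strong monotonicity of $I-f$. It is where the threshold $\cos M$ enters the convergence proof.

**Lemma 2.5** *Let $X$ be a complete geodesic CAT(1) space. Let $f:X\to X$ be $\rho$-Lipschitz, with $d(x,f(x))\le M<\pi/2$ for all $x$ and $\rho<\cos M$. Then $L:=\operatorname{diam}X$ is finite. Moreover, there are $\theta>0$ and an integer $N\ge2$, with*
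$$\frac LN\le\frac12\Big(\frac\pi2-M\Big), \tag{2.1}$$
*such that the following holds. On any geodesic from $w$ to $y$, let $w'$ and $y'$ be the points at distance $d(w,y)/N$ from $w$ and $y$, respectively. Then*
$$\big[c(f(w),w')-c(f(w),w)\big]+\big[c(f(y),y')-c(f(y),y)\big]\ge\theta\,d(w,y)^2. \tag{2.2}$$

*Proof* From $d(x,y)\le2M+\rho\,d(x,y)$ we get $L\le2M/(1-\rho)$. Put $\eta=\cos M-\rho$. Choose $N\ge2$ so large that (2.1) holds and
$$\Big(1-\frac1N\Big)\Big(1-\frac{L^2}{12N^2}\Big)\cos M-\rho\ge\frac\eta2.$$
We may assume $w\neq y$. Let $w=p_0,p_1,\dots,p_N=y$ divide the geodesic into parts of length $h=d(w,y)/N$, and set
$$A_i=c(f(p_i),p_{i+1})-c(f(p_i),p_i),\qquad B_i=c(f(p_i),p_i)-c(f(p_i),p_{i-1}).$$
All distances occurring here are at most $M+h<\pi/2$. Lemma 2.2(b) gives
$$B_{i+1}-A_i\le\rho h^2\qquad(0\le i<N).$$
Lemma 2.2(a), applied at a midpoint, gives
$$c(f(p_i),p_{i-1})+c(f(p_i),p_{i+1})\le2\cos h\;c(f(p_i),p_i).$$
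Therefore
$$A_i-B_i\le-2(1-\cos h)\cos M\le-h^2\Big(1-\frac{h^2}{12}\Big)\cos M\qquad(0<i<N).$$
Adding all these inequalities yields
$$A_0-B_N\ge(N-1)h^2\Big(1-\frac{h^2}{12}\Big)\cos M-N\rho h^2\ge\frac{\eta Nh^2}2.$$
This is (2.2) with $\theta=\eta/(2N)$. □

The last lemma will supply the counterexamples.

**Lemma 2.6** *Let $X$ be a complete CAT(1) space with $\operatorname{diam}X<\pi/2$. Let $f:X\to X$ be nonexpansive, let $m,a_0>0$, and let $\sigma:[-a_0,a_0]\to X$ be a geodesic. Suppose that, for every $s$, the point of this geodesic nearest to $f(\sigma(s))$ is $\sigma(s)$, at distance $m$.*

*Then there is a Lipschitz, $\frac1{16}$-strongly quasi-nonexpansive operator $U:X\to X$ with property $(\Delta)$ such that (1.3), with $\alpha_n=(n+2)^{-1/2}$, diverges for every $x_0$.*

*Proof* Let $a=\min\{a_0,m^2/1100\}$ and $F=\sigma([-a,a])$. Write $h(x)=d(x,F)$ and $P_Fx=\sigma(s(x))$. Define
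$$\psi(h)=\frac{h^2}{16a}\sin\log\log\frac{10}h,\quad\psi(0)=0,\qquad Ux=\sigma\big(\Pi(s(x)+\psi(h(x)))\big),$$
where $\Pi$ is the projection of $\mathbb R$ onto $[-a,a]$.

The function $\psi$ is Lipschitz on $[0,\pi/2]$, so $U$ is Lipschitz by Lemma 2.3(b). It is a retraction onto the compact set $F$. Hence $Fix(U)=F$ and $(\Delta)$ holds.

Let $z\in F$ and $h=h(x)$. Lemma 2.3(a) and the monotonicity of $t^2+2\cos t$ on $[0,\infty)$ give
$$d(x,z)^2-d(P_Fx,z)^2\ge2\big(c(P_Fx,z)-c(x,z)\big)\ge2(1-\cos h)\cos2a\ge\frac{h^2}2.$$
Also $d(Ux,P_Fx)\le\min\{2a,h^2/(16a)\}\le h$. It follows that $d(x,Ux)\le2h$ and
$$d(Ux,z)^2\le d(P_Fx,z)^2+4a\cdot\frac{h^2}{16a}\le d(x,z)^2-\frac{h^2}4\le d(x,z)^2-\frac1{16}d(x,Ux)^2.$$

Now let $\{x_n\}$ be given by (1.3), and write $y_n=Ux_n=\sigma(s_n)$. For $n\ge1$ we have $h(x_n)\le\pi\alpha_{n-1}/2$, so $d(x_n,y_n)\le4\alpha_n$. The point
$$\tilde x_{n+1}=\alpha_nf(y_n)\oplus(1-\alpha_n)y_n$$
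has nearest point $y_n$ in $F$, at distance $m\alpha_n$. By Lemma 2.2(d), $d(x_{n+1},\tilde x_{n+1})\le8\alpha_n^2$. For large $n$, the geodesic joining these two points stays within $\pi/3$ of $F$. Using Lemma 2.3(b), we obtain
$$h(x_{n+1})=m\alpha_n+O(\alpha_n^2),\qquad|s(x_{n+1})-s_n|\le16\alpha_n^2.$$

Put $\omega_n=\log\log(10/h(x_{n+1}))$. For large $n$, we have $h(x_{n+1})^2/(32a)\ge17\alpha_n^2$. Consequently,
$$\begin{aligned}
s_{n+1}&\ge\min\{a,\,s_n+\alpha_n^2\}&&\text{if }\sin\omega_n\ge\tfrac12,\\
s_{n+1}&\le\max\{-a,\,s_n-\alpha_n^2\}&&\text{if }\sin\omega_n\le-\tfrac12.
\end{aligned}$$
Since $\omega_n=\log\log n-\log2+o(1)$, each alternative holds on infinitely many disjoint blocks of consecutive indices over which $\log\log n$ increases by at least $1$. The sums of $\alpha_n^2=1/(n+2)$ over these blocks tend to infinity. Thus $s_n=a$ infinitely often and $s_n=-a$ infinitely often. As $d(x_n,y_n)\to0$, the sequence $\{x_n\}$ diverges. □

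## 3. Main results

**Theorem 3.1** *Let $X$ be a complete geodesic CAT($\kappa$) space with $\kappa>0$. Let $U:X\to X$ be a strongly quasi-nonexpansive operator with property $(\Delta)$. Let $f:X\to X$ be a contraction with constant $\rho$ such that $d(x,f(x))\le M$ for all $x\in X$. Let*
$$x_0\in X,\qquad x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)Ux_n,$$
*and assume that:*

*(a) $\sqrt\kappa M<\pi/2$ and $\rho<\cos(\sqrt\kappa M)$;*

*(b) $\{\alpha_n\}$ satisfies (1.2).*

*Then the equation $q=P_{Fix(U)}f(q)$ has exactly one solution $q\in Fix(U)$, and $x_n\to q$ strongly.*

*Proof* Rescaling the metric, we assume $\kappa=1$. Take $L,N,\theta$ from Lemma 2.5. We may assume $L>0$. Put
$$F=Fix(U),\qquad y_n=Ux_n,\qquad e_n=d(x_n,y_n).$$
For every $z\in F$,
$$d(y_n,z)\le d(x_n,z),\qquad d(x_{n+1},z)\le d(y_n,z)+L\alpha_n. \tag{3.1}$$

**Step 1.** *The point $q$ exists and is unique.*

If $z_k\in F$ and $z_k\to z$, then $d(Uz,z_k)\le d(z,z_k)\to0$. So $F$ is closed. If $x$ lies on a geodesic joining $z_1,z_2\in F$, then
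$$d(z_1,z_2)\le d(Ux,z_1)+d(Ux,z_2)\le d(x,z_1)+d(x,z_2)=d(z_1,z_2).$$
Hence $d(Ux,z_1)=d(x,z_1)$, which forces $Ux=x$. So $F$ is convex. By Lemma 2.3(b), $P_F\circ f$ is a contraction of $F$, and Banach's principle applies.

**Step 2.** *Let $\tau\in(0,1]$ and $n_k\to\infty$. Then there are indices $m_k\to\infty$ such that the blocks $I_k=\{m_k,\dots,n_k-1\}$ satisfy*
$$\sum_{n\in I_k}\alpha_n\to\tau,\qquad e_{m_k}\to0,\qquad\sum_{n\in I_k,\ e_n\ge\varepsilon}\alpha_n\to0\quad\forall\varepsilon>0. \tag{3.2}$$

Fix $\varepsilon>0$. Since $X$ is bounded and $U$ is strongly quasi-nonexpansive, there is $\varepsilon'>0$ such that $e_n\ge\varepsilon$ implies $d(x_n,q)-d(y_n,q)\ge\varepsilon'$. By (3.1),
$$0\le d(x_n,q)-d(y_n,q)\le d(x_n,q)-d(x_{n+1},q)+L\alpha_n.$$
Summing, we see that a block of consecutive indices with $\sum\alpha_n\le2$ contains at most $3L/\varepsilon'$ indices with $e_n\ge\varepsilon$.

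For large $k$, let $m_k'$ be the largest index with $\sum_{n=m_k'}^{n_k-1}\alpha_n\ge\tau$. By (1.2), $m_k'\to\infty$ and these sums tend to $\tau$. Choose integers $\nu_k\to\infty$ with $\nu_k\sup_{n\ge m_k'}\alpha_n\to0$. Let $m_k$ minimize $e_n$ over $m_k'\le n\le m_k'+\nu_k$. The first assertion of (3.2) follows from the choice of $\nu_k$. The other two follow from the counting bound.

**Step 3.** *Every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $F$.*

For a sequence of indices $\mathbf n=\{n_k\}$ tending to infinity, put
$$r(\mathbf n)=\inf_{z\in F}\liminf_{k\to\infty}d(x_{n_k},z),\qquad r=\sup_{\mathbf n}r(\mathbf n).$$
Passing to a subsequence does not decrease $r(\mathbf n)$.

It is enough to prove $r=0$. Indeed, every subsequence then has, for each $\varepsilon>0$, a further subsequence within $\varepsilon$ of a single point of $F$. A diagonal argument produces a Cauchy subsequence, whose limit lies in $F$.

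Suppose that $r>0$. Put $\beta=\min\{\theta r^2/12,L,1\}$, and choose $\tau\in(0,1]$ with
$$6L\tau\le\min\{r,\beta^2/8\}.$$
Choose $\mathbf n$ such that
$$r(\mathbf n)>r-\frac{\beta\tau}2, \tag{3.3}$$
and take $m_k$ and $I_k$ from Step 2. By $(\Delta)$, after passing to a subsequence, $\{x_{m_k}\}$ $\Delta$-converges to some $w\in F$ and $d(x_{m_k},w)$ converges. The definition of $\Delta$-convergence gives
$$\lim_{k\to\infty}d(x_{m_k},w)=r(\{m_k\})\le r. \tag{3.4}$$
Apply (3.1) between $m_k$ and $n$, and between $n$ and $n_k$. With (3.3), (3.4) and $\beta\le L$, this yields
$$\limsup_{k\to\infty}\max_{n\in I_k}d(y_n,w)\le r+L\tau,\qquad
\liminf_{k\to\infty}\min_{n\in I_k}d(y_n,z)\ge r-2L\tau\quad\forall z\in F. \tag{3.5}$$

Let $v=\frac\beta4f(w)\oplus(1-\frac\beta4)w$. We claim that there is $\varepsilon>0$ such that, for all large $k$,
$$n\in I_k,\quad e_n<\varepsilon\quad\Longrightarrow\quad d(y_n,v)>r-3L\tau. \tag{3.6}$$
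Otherwise there are $k_i\to\infty$ and $j_i\in I_{k_i}$ with $e_{j_i}\to0$ and $d(y_{j_i},v)\le r-3L\tau$. By $(\Delta)$, a subsequence of $\{x_{j_i}\}$, and hence of $\{y_{j_i}\}$, $\Delta$-converges to some $z\in F$. Along it, $\limsup d(y_{j_i},z)\le r-3L\tau$, contrary to (3.5). This proves the claim. We may take $\varepsilon\le\min\{\beta/2,\pi/2-M\}$.

Let $k$ be large, and let $n\in I_k$ satisfy $e_n<\varepsilon$. By (3.5) and (3.6),
$$d(y_n,w)\ge\frac r2,\qquad d(y_n,w)-d(y_n,v)<5L\tau<\frac{\beta^2}8. \tag{3.7}$$
Take $w'$ and $y'$ on a geodesic from $w$ to $y_n$ as in Lemma 2.5. If $c(f(w),w')-c(f(w),w)\ge\beta$, then Lemma 2.4 with $t=\beta/4$ gives
$$d(v,y_n)\le d(v,w')+d(w',y_n)\le d(w,y_n)-\frac{\beta^2}8,$$
contrary to (3.7). So the first bracket in (2.2) is less than $\beta$. The right side of (2.2) is at least $\theta r^2/4\ge3\beta$. Hence
$$c(f(y_n),y')-c(f(y_n),y_n)\ge2\beta.$$
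Since $d(f(x_n),f(y_n))\le\varepsilon$, we obtain
$$c(f(x_n),y')-c(f(x_n),y_n)\ge\beta,\qquad d(y_n,f(x_n))\le\frac\pi2.$$
For large $k$ we have $\alpha_n\le\beta/4$, so Lemma 2.4 gives
$$d(x_{n+1},w)\le d(x_{n+1},y')+d(y',w)\le d(y_n,w)-\frac{\beta\alpha_n}2\le d(x_n,w)-\frac{\beta\alpha_n}2.$$

Sum over $I_k$, using (3.1) at the indices with $e_n\ge\varepsilon$. By (3.2) and (3.4),
$$\limsup_{k\to\infty}d(x_{n_k},w)\le r-\frac{\beta\tau}2.$$
This contradicts (3.3). Thus $r=0$.

**Step 4.** *The sequence converges to $q$.*

Suppose that $R:=\limsup_n d(x_n,q)>0$, and choose $n_k\to\infty$ with $d(x_{n_k},q)\to R$. Now put $\beta=\min\{\theta R^2/8,1\}$, and choose $\tau\in(0,1]$ with
$$6L\tau\le\min\{\beta,\ R,\ \pi/2-M\}.$$
Take $m_k$ and $I_k$ from Step 2. By Step 3, we may assume $x_{m_k}\to z\in F$. By (3.1),
$$R/2\le R-L\tau\le d(z,q)\le R.$$

Take $q'$ and $z'$ on a geodesic from $q$ to $z$ as in Lemma 2.5. Both points belong to $F$. Since $q=P_Ff(q)$, we have $c(f(q),q')\le c(f(q),q)$. Thus (2.2) gives
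$$c(f(z),z')-c(f(z),z)\ge2\beta.$$
For large $k$ and $n\in I_k$, (3.1) shows that $x_n$ and $y_n$ lie within $2L\tau$ of $z$. Therefore
$$c(f(x_n),z')-c(f(x_n),y_n)\ge2\beta-6L\tau\ge\beta,$$
and, by (2.1),
$$d(y_n,f(x_n))\le M+4L\tau\le\frac\pi2,\qquad d(y_n,z')\le\frac LN+2L\tau<\frac\pi2.$$
Lemma 2.4 and (3.1) now give $d(x_{n+1},z')\le d(x_n,z')-\beta\alpha_n/2$ for all $n\in I_k$, when $k$ is large. Summing over $I_k$, we get
$$R\le\limsup_{k\to\infty}d(x_{n_k},z')+d(z',q)\le d(z,z')+d(z',q)-\frac{\beta\tau}2\le R-\frac{\beta\tau}2.$$
This contradiction shows that $x_n\to q$. □

**Corollary 3.2** *Let $X$ be a complete CAT(0) space, let $U:X\to X$ be strongly quasi-nonexpansive and $\Delta$-demiclosed, and let $f:X\to X$ be a contraction with any constant $\rho<1$. Under (1.2), the sequence (1.3) converges strongly to the point $q=P_{Fix(U)}f(q)$.*

*Proof* As in Step 1, $Fix(U)$ is closed and convex. The projection onto it is nonexpansive [3], so $q$ exists and is unique. Let $B$ be the closed ball about $q$ with a radius
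$$R>\max\Big\{d(x_0,q),\ \frac{d(q,f(q))}{1-\rho}\Big\}.$$
This ball is convex and invariant under $U$ and $f$. It contains the $\Delta$-limits of its sequences [3], so $U|_B$ has property $(\Delta)$. It is a CAT($\kappa$) space for every $\kappa>0$ [6, II.1.12]. Apply Theorem 3.1 on $B$, with $M=2R$ and with $\kappa$ so small that condition (a) holds. □

For a Hilbert space, Corollary 3.2 contains [20, Theorem 3.1]. For constant $f\equiv u$ and $\kappa=1$, condition (a) asks only that $\sup_xd(x,u)<\pi/2$. So Theorem 3.1 also contains the theorem of Kimura and Satô [12] for spaces of diameter less than $\pi/2$. Their paper includes some cases with $\sup_xd(x,u)=\pi/2$, which we do not consider.

We next show that condition (a) is exact. By scaling, it suffices to take $\kappa=1$.

**Theorem 3.3** *For every $M\in(0,\pi/2)$, there exist*

- *a compact convex subset $X$ of the unit sphere $\mathbb S^2$,*
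- *a contraction $f:X\to X$ with constant $\cos M$ and with $d(x,f(x))\le M$ on $X$, and*
- *a Lipschitz, $\frac1{16}$-strongly quasi-nonexpansive operator $U:X\to X$ with property $(\Delta)$,*

*such that (1.3), with $\alpha_n=(n+2)^{-1/2}$, diverges for every $x_0\in X$.*

*Proof* Write $x(h,\varphi)=(\cos h\cos\varphi,\cos h\sin\varphi,\sin h)$. Choose $a_0>0$ with $2a_0\le M$ and $M+3a_0<\pi/2$. For $|s|\le a_0$, put
$$\sigma(s)=x(0,s),\qquad g(s)=x(M,s).$$
Let $X$ consist of the points $x(h,\varphi)$ with $0\le h<\pi/2$ and $|\varphi|\le a_0$ that lie within $M+a_0$ of $\sigma(0)$. This set is the intersection of a closed ball of radius less than $\pi/2$ with three closed hemispheres, so it is compact and convex. It contains both curves. Its points satisfy $h\le M+a_0$, so $\operatorname{diam}X\le M+3a_0<\pi/2$.

The function $\lambda(x)=\arcsin(\cos h\sin\varphi)$ is the signed distance to a great circle, so it is 1-Lipschitz. It lies between $0$ and $\varphi$, and $\lambda(\sigma(\varphi))=\varphi$. Hence $|\lambda(x)-\varphi|\le\min\{h,a_0\}$.

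Define $f=g\circ\lambda$. Since $g$ has speed $\cos M$, the map $f$ is $(\cos M)$-Lipschitz. Moreover,
$$d(x,f(x))\le d(x,g(\varphi))+|\lambda(x)-\varphi|\le|M-h|+\min\{h,a_0\}.$$
The right side is at most $M$ if $h\le M$, and at most $2a_0\le M$ otherwise. Finally, the point of the equator nearest to $f(\sigma(s))=g(s)$ is $\sigma(s)$, at distance $M$. Lemma 2.6 completes the proof. □

**Theorem 3.4** *Let $\mathcal N$ be a smooth connected Riemannian manifold without boundary, and let $\kappa\ge0$. The following are equivalent.*

*(i) All sectional curvatures of $\mathcal N$ are at most $\kappa$.*

*(ii) Every point has a neighborhood $V$ such that, on every nonempty compact convex set $X\subset V$, the sequence (1.3) converges whenever $U$, $f$ and $\{\alpha_n\}$ satisfy the assumptions placed on them in Theorem 3.1.*

*For $\kappa=0$, condition (a) of Theorem 3.1 reads $\rho<1$.*

*Proof* Under (i), small balls are CAT($\kappa$) [6, II.1A.6]. So (ii) follows from Theorem 3.1. When $\kappa=0$, we apply that theorem with a sufficiently small positive curvature bound.

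Suppose that (i) fails. Then some orthonormal vectors $u,E_0$ at a point $o$ span a plane of curvature $K>\kappa$. Let $V$ be any neighborhood of $o$, and choose $\varepsilon>0$ with $K>\kappa(1+\varepsilon)^2$. Let $\sigma$ be the geodesic with $\sigma(0)=o$ and $\sigma'(0)=u$. Let $E$ be the parallel field along $\sigma$ with $E(0)=E_0$. For small $m>0$, put
$$g(s)=\exp_{\sigma(s)}(mE(s)),\qquad M=(1+\varepsilon)m.$$
The vector $g'(0)$ is the value at $m$ of the Jacobi field along $t\mapsto\exp_o(tE_0)$ with initial value $u$ and initial derivative $0$. By the Jacobi equation,
$$\|g'(0)\|=1-\tfrac12Km^2+O(m^3).$$
For small $m$ we can therefore choose $\rho$ with $\|g'(0)\|<\rho<\cos(\sqrt\kappa M)$.

Let $X$ be the closed ball of radius $M/2$ about $\exp_o(mE_0/2)$, and let $K'>0$ bound the sectional curvature from above near $o$. For small $m$, the ball $X$ lies in $V$. It is then compact, convex and CAT($K'$), with diameter less than $\pi/(2\sqrt{K'})$. Its interior contains $\sigma(0)$ and $g(0)$.

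Choose $a_0>0$ so small that $\sigma$ and $g$ map $[-a_0,a_0]$ into $X$ and $g$ is $\rho$-Lipschitz there. Define
$$f(x)=g\big(\min\{d(x,\sigma(-a_0)),2a_0\}-a_0\big).$$
Then $f:X\to X$ is $\rho$-Lipschitz, $d(x,f(x))\le M$, and $f(\sigma(s))=g(s)$. The function $t\mapsto d(g(s),\sigma(t))$ is convex, and its derivative vanishes at $t=s$ because $E(s)\perp\sigma'(s)$. So it attains its minimum $m$ at $t=s$. After rescaling the metric, Lemma 2.6 gives a divergent iteration on $X$. Thus (ii) fails. □

In particular, the statement of [20, Theorem 3.1], with every $\rho<1$ allowed, holds locally on a Riemannian manifold exactly when its sectional curvature is nonpositive.

## 4. The split common fixed-point problem on the unit sphere

Let $H_1,H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $S:H_1\to H_1$ be $\alpha$-strongly quasi-nonexpansive. Let $T:H_2\to H_2$ be $\mu$-demicontractive with $0\le\mu<1$, that is,
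$$\|Ty-z\|^2\le\|y-z\|^2+\mu\|y-Ty\|^2\qquad\forall y\in H_2,\ z\in Fix(T).$$
Assume that $I-S$ and $I-T$ are demiclosed at zero, and that the solution set of the SCFP,
$$\Gamma=\{x\in Fix(S):Ax\in Fix(T)\},$$
is nonempty. For $0<\gamma<(1-\mu)/\|A\|^2$, put
$$W=S\big(I+\gamma A^*(T-I)A\big).$$

The proof of [20, Theorem 3.4] shows that $Fix(W)=\Gamma$, that $W$ is $\alpha'$-strongly quasi-nonexpansive for some $\alpha'>0$, and that $I-W$ is demiclosed at zero. So Corollary 3.2 contains that theorem as well.

When $\Gamma$ is a cone, the origin is a trivial solution, and one looks for a solution of norm one. The unit sphere of $H_1$, with $d(x,y)=\arccos\langle x,y\rangle$, is a complete CAT(1) space.

**Theorem 4.1** *In the above setting, suppose that $\Gamma$ is a cone containing a unit vector $p$. Let $X$ be the closed spherical cap about $p$ of radius $R<\pi/4$. Let $f:X\to X$ be $\rho$-Lipschitz for $d$, with $d(x,f(x))\le M<\pi/2$ on $X$ and $\rho<\cos M$. Under (1.2), the sequence*
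$$x_0\in X,\qquad x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)\frac{Wx_n}{\|Wx_n\|}$$
*is well defined and converges in norm to the unique point $q=P_{\Gamma\cap X}f(q)$.*

*Proof* Let $x\in X$ and $z\in\Gamma\cap X$. For all $t\ge0$,
$$\|Wx-tz\|^2\le\|x-tz\|^2-\alpha'\|x-Wx\|^2.$$
Taking $t=0$, and then letting $t\to\infty$, gives
$$\|Wx\|^2\le1-\alpha'\|x-Wx\|^2,\qquad\langle Wx,z\rangle\ge\langle x,z\rangle\ge\cos2R>0. \tag{4.1}$$
Hence $Ux:=Wx/\|Wx\|$ is defined, and
$$\langle Ux,z\rangle-\langle x,z\rangle\ge\big(\|Wx\|^{-1}-1\big)\cos2R\ge0. \tag{4.2}$$
With $z=p$, (4.1) and (4.2) show that $U(X)\subset X$ and $Fix(U)=\Gamma\cap X$.

If $d(v_k,z)-d(Uv_k,z)\to0$, then $\|Wv_k\|\to1$ by (4.2). By (4.1), $v_k-Wv_k\to0$, and so $d(v_k,Uv_k)\to0$. Thus $U$ is strongly quasi-nonexpansive.

If $d(v_k,Uv_k)\to0$, the same argument gives $v_k-Wv_k\to0$. A subsequence therefore converges weakly to some $v\in\Gamma$, with $\|v\|\le1$ and $\langle v,p\rangle\ge\cos R$. Then $w=v/\|v\|$ belongs to $\Gamma\cap X$, and $\langle v,y\rangle\le\langle v,w\rangle$ for all $y\in X$. So the subsequence $\Delta$-converges to $w$, and $(\Delta)$ holds. Theorem 3.1 gives the result. □

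## 5. Example

Beyond the threshold, the point that the method is meant to approximate may not exist.

**Example 5.1** Let $0<M<\pi/2$ and $\cos M<\rho<1$. Choose $m\in(0,M)$ with $\cos m<\rho$. In the unit sphere of $\mathbb R^2\oplus\ell^2$, let $X$ be the closed cap of radius $M/2$ about $(\cos\frac m2,\sin\frac m2,0)$.

For small $a,\varepsilon>0$, let $B$ be the closed ball of radius $a$ about the origin of $\ell^2$. For $\xi\in B$, define
$$j(\xi)=\big(\sqrt{1-\|\xi\|^2},\,0,\,\xi\big),\qquad\Phi(\xi)=\big(\varepsilon(a-\|\xi\|),\xi_1,\xi_2,\dots\big).$$
The map $\Phi:B\to B$ is a standard variant of Kakutani's example (see [9]). It is $\sqrt{1+\varepsilon^2}$-Lipschitz. A fixed point would have all coordinates equal and so would be $0$, but $\Phi(0)\ne0$. Thus $\Phi$ has no fixed point.

Let $Qx$ be the projection onto $B$ of the $\ell^2$-component of $x$. Put $F=j(B)$ and
$$f(x)=\cos m\;j(\Phi(Qx))+\sin m\;(0,1,0).$$
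For small $a$, both $F$ and $f(X)$ lie in $X$, so $d(x,f(x))\le M$ on $X$. The Lipschitz constant of $f$ for the spherical metric is at most
$$\cos m\,\sqrt{\frac{1+\varepsilon^2}{1-a^2}},$$
which is below $\rho$ for small $a$ and $\varepsilon$.

The set $F$ is closed and convex, and $U=P_F$ is strongly quasi-nonexpansive on $X$ by Lemma 2.3(a). It has property $(\Delta)$, because normalized weak limits of sequences in $F$ belong to $F$ and are $\Delta$-limits, as in the proof of Theorem 4.1. However,
$$P_Ff(j(\xi))=j(\Phi(\xi))\ne j(\xi)\qquad\forall\xi\in B.$$
So the equation $q=P_{Fix(U)}f(q)$ has no solution.
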